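\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}

\def\g{\gamma}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}

\title{Non-random nets for canonical Weibull processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Bogucki proved that the expected supremum of a canonical process based on symmetric r.v.s with tails $\exp(-u^r)$, $0<r<2$, is comparable to the mean of the functional $\g_2$ for a distance given by a random permutation. We ask whether the chaining has to depend on the permutation as well. We show that one non-random sequence of nets attains this mean, up to a factor depending only on $r$. For partitions the same holds only if $r\ge1$; for $r<1$ the worst loss on sets of at most $N$ points is of order $(\log N)^{(1-r)/2}$. For Gaussian variables with i.i.d.\ non-negative integrable multipliers $Y_i$, non-random nets suffice for all finite index sets exactly when $\|Y_1\|_{2p}\le\kappa\|Y_1\|_p$ for some $\kappa$ and all $p\ge1$.
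\end{abstract}

\maketitle

\section*{Introduction}
A chaining bound for the supremum of a stochastic process comes with a multiscale approximation of the index set, which explains why the supremum is not larger. By the majorizing measure theorem, a Gaussian process always admits an optimal explanation of this kind; see the monograph \cite{TBOOK}. If a process becomes Gaussian only after conditioning, the theorem still applies, but it produces a different approximation for each value of the conditioning variable. In this note we study whether a single one is enough.

Our main example is the canonical Weibull process. Let $0<r<2$ and let $(X_i)$ be independent symmetric r.v.s with $\P(|X_i|>u)=\exp(-u^r)$. Put
\[
X_t=\sum_i t_iX_i,\qquad W_r(T)=\E\sup_{t\in T}X_t .
\]
Unless stated otherwise, $T$ is a finite non-empty subset of $\R^n$, $n\ge2$. The exponent $s$ is always defined by $\frac1s+\frac12=\frac1r$. By \emph{Weibull weights} we mean a sequence $Y=(Y_i)$ of independent positive r.v.s with $\P(Y_i>u)=\exp(-u^s)$.

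We write $\|\cdot\|_p$ for the $L^p$ norm of a r.v., and $|\cdot|_2$, $|\cdot|_\infty$ for the Euclidean and the supremum norm of a vector. Products, minima and inequalities of vectors are understood coordinatewise. A distance is allowed to vanish between distinct points, and $\Delta_d(A)$ is the $d$-diameter of $A$. For $y\in[0,\infty)^n$ we set $d_y(t,u)=|y(t-u)|_2$. The sequences $(g_i)$ and $(\eps_i)$ consist of independent standard Gaussian r.v.s and independent random signs, and are independent of everything else. The letter $L$ stands for a universal constant and $L(r)$, $L(D,\alpha)$, etc.\ for constants that depend only on the listed parameters; their values may change from line to line. The relation $a\sim b$ means $a/L\le b\le La$, and $a\sim_r b$ means the same with $L(r)$. For instance, $\|X_i\|_p\sim_r p^{1/r}$ and $\|Y_i\|_p\sim_r p^{1/s}$ for $p\ge1$. Finally, $N_0=1$ and $N_k=2^{2^k}$ for $k\ge1$.

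\begin{defi}
A sequence $\A=(\A_k)_{k\ge0}$ of partitions of $T$ is \emph{admissible} if $\A_{k+1}$ refines $\A_k$ and $|\A_k|\le N_k$. With $A_k(t)$ denoting the cell of $\A_k$ that contains $t$, we put, for $\alpha>0$,
\[
\Pi_\alpha(\A,d)=\sup_{t\in T}\sum_{k\ge0}2^{k/\alpha}\Delta_d(A_k(t)),\qquad \g_\alpha(T,d)=\inf_{\A}\Pi_\alpha(\A,d).
\]
\end{defi}

\begin{defi}
A \emph{sequence of nets} is a sequence $\T=(T_k)_{k\ge0}$ of non-empty subsets of $T$ with $|T_k|\le N_k$. We put
\[
\Gamma_\alpha(\T,d)=\sup_{t\in T}\sum_{k\ge0}2^{k/\alpha}d(t,T_k).
\]
\end{defi}

For finite $T$ we always take $T_k=T$ as soon as $N_k\ge|T|$, which can only decrease $\Gamma_\alpha$. For one fixed distance, nets and partitions are interchangeable.

\begin{thm}[Fernique, Talagrand \cite{FER,T87,TBOOK}]\label{gauss}
For every $y\in[0,\infty)^n$,
\[
\E\sup_{t\in T}\sum_i t_iy_ig_i\sim\g_2(T,d_y)\sim\inf_{\T}\Gamma_2(\T,d_y).
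\]
\end{thm}

For Weibull processes with $r\ge1$, chaining with respect to the moments of increments is optimal. We quote this result in the formulation of \cite{LTK}.

\begin{thm}[Talagrand \cite{T94}]\label{tal}
If $1\le r<2$, there is an admissible sequence $(\B_k)$ of partitions of $T$ such that
\[
\sup_{t\in T}\sum_{k\ge0}\ \sup_{u,v\in B_k(t)}\|X_u-X_v\|_{2^k}\le L(r)W_r(T).
\]
\end{thm}

Theorem \ref{tal} was extended in \cite{L97,LTK}, and recently Hu, Wang and Wu \cite{HWW} gave a majorizing measure characterization for arbitrary log-concave tails. These results do not cover $r<1$. In that range Theorem \ref{tal} is false \cite{BOG,LTK}, and Hu and Wang \cite{HW} showed that even the weaker convex hull bound studied by Lata{\l}a \cite{L23} fails. There is, however, a two-sided bound that involves a random distance. For a permutation $\pi$ of $\{1,\dots,n\}$, define the vector $w^\pi$ and the distance $d_\pi$ by
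\[
w^\pi_{\pi(k)}=\Big(\log\frac nk\Big)^{1/s},\qquad d_\pi=d_{w^\pi}.
\]

\begin{thm}[Bogucki {\cite[Theorems 2.1 and 2.4]{BOG}}]\label{bog}
Let $0<r<2$, let $\pi$ be a uniform random permutation and $Y$ the Weibull weights. Then
\[
W_r(T)\sim_r\E\g_2(T,d_\pi)\sim_r\E\sup_{t\in T}\sum_it_iY_ig_i\sim\E\g_2(T,d_Y).
\]
\end{thm}

Here the infimum in the definition of $\g_2$ stands inside the expectation, so each of the $n!$ permutations gets its own chaining. Can the infimum be taken outside? We show that the answer depends on which of the two usual descriptions of $\g_2$ is used.

In the first section we treat partitions. For $r\ge1$ they can be made non-random, which follows quickly from Theorem \ref{tal}. For $r<1$ they cannot, and the worst loss on sets of at most $N$ points is of order $(\log N)^{(1-r)/2}$. In the second section we prove the main result: for every $0<r<2$,
\[
W_r(T)\sim_r\ \inf_{\T}\ \E\sup_{t\in T}\sum_{k\ge0}2^{k/2}d_\pi(t,T_k).
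\]
Thus the approximating points can be fixed in advance. The permutation is needed only to measure distances and to select the nearest point. We deduce this from a theorem on general random distances that depend on independent weights in a monotone and doubling way. We also determine the i.i.d.\ multipliers that can take the place of the Weibull weights. The third section contains corollaries, among them a non-random majorizing measure and a convex hull bound with non-random directions and random lengths.

The classical treatment of random distances \cite{MP,TBOOK} compares them with deterministic ones, whereas we keep the distance random. The closest earlier ideas known to us come from other fields. Martinian, Wornell and Zamir \cite{MWZ} showed, for certain memoryless sources, that nothing is lost asymptotically if random distortion weights are hidden from the decoder. Lovett, Wu and Zhang \cite{LWZ} used hypercontractivity and the Cauchy--Schwarz inequality to pass from short decision lists that depend on a random restriction to one fixed short list. The first half of the proof of Lemma \ref{compress} is in the spirit of their argument.

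\section{Bounds using non-random partitions}
In this section we determine the price of fixing the partitions. Throughout, $\pi$ is a uniform random permutation and $Y$ denotes the Weibull weights.

\begin{thm}\label{part}
Let $0<r<2$, $N\ge2$ and $\beta=\max\{0,(1-r)/2\}$.
\begin{enumerate}
\item[(a)] Every $T\subset\R^n$ with $|T|\le N$ has an admissible sequence of partitions $\A$ such that
\[
\E\,\Pi_2(\A,d_\pi)\le L(r)(\log N)^\beta W_r(T).
\]
\item[(b)] If $r<1$, there are $n$ and $T\subset\R^n$ with $2\le|T|\le N$ such that every admissible sequence $\A$ satisfies
\[
\E\,\Pi_2(\A,d_\pi)\ge\frac1{L(r)}(\log N)^\beta W_r(T).
\]
\end{enumerate}
\end{thm}

We start with a standard observation. If $(Z_i)$ are independent, symmetric and integrable, the function $\Phi(y)=\E\sup_{t\in T}\sum_it_iy_iZ_i$ is convex, positively homogeneous and non-decreasing on $[0,\infty)^n$. Hence, by Jensen's inequality, for non-negative integrable random vectors $A,B$,
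\begin{equation}\label{shift}
A\le K(B+\E B)\quad\Longrightarrow\quad\E\Phi(A)\le2K\,\E\Phi(B).
\end{equation}

Next we pass from the permutation to independent weights. The lemma below is a variant of the rearrangement argument of \cite{BOG}. It does not assume convexity, which $y\mapsto\Gamma_2(\T,d_y)$ may lack.

\begin{lem}\label{perm}
Let $F\colon[0,\infty)^n\to[0,\infty]$ be Borel, non-decreasing and positively homogeneous. Then $\E F(w^\pi)\le L(r)\E F(Y)$.
\end{lem}
\begin{proof}
The r.v.s $U_i=\exp(-Y_i^s)$ are uniform on $(0,1)$. Let $U_{(1)}<\dots<U_{(n)}$ be their order statistics and define $\pi$ by $U_{\pi(k)}=U_{(k)}$. Then $\pi$ is uniform and independent of the order statistics. The sequence $(U_{(k)}/k)_k$ consists of averages of exchangeable spacings, so it is a reversed martingale with mean $1/(n+1)$. The process $v\mapsto|\{i:1-U_i\le v\}|/(nv)$, $0<v\le1$, is a reversed martingale with mean $1$. By Doob's inequality, with probability at least $1/2$,
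\[
U_{(k)}\le\frac{4k}n\quad\text{and}\quad1-U_{(k)}\ge\frac{n-k+1}{4n}\qquad\text{for all }k.
\]
On this event, with $x=k/n$,
\[
Y_{\pi(k)}^s=\log\frac1{U_{(k)}}\ge\max\Big\{\log\frac1{4x},\frac{1-x}4\Big\}\ge\frac1{16}\log\frac1x,
\]
where we use the first term for $x\le1/16$ and the second otherwise. So $Y\ge16^{-1/s}w^\pi$ on an event of probability at least $1/2$ that is independent of $\pi$.
\end{proof}

For $r<1$ we also need a bound on the random radius of a set. It follows from the usual combination of symmetrization and contraction.

\begin{lem}\label{radius}
Let $0<r<1$ and let $U\subset\R^n$ be finite, with $|u|_2\le a$ and $|u|_\infty\le b$ for all $u\in U$. Then
\[
\E\sup_{u\in U}|Yu|_2\le L(r)a+4b^{r/2}\Big(\E\sup_{u\in U}|X_u|\Big)^{1-r/2}.
\]
\end{lem}
\begin{proof}
Since $r/s=1-r/2$, we may take $Y_i^2=|X_i|^{2-r}$. Let $u^*\in U$ maximize $|Yu|_2$ and let $Y'$ be an independent copy of $Y$. Then
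\[
|Yu^*|_2\le|Y'u^*|_2+\sup_{u\in U}\Big|\sum_iu_i^2(Y_i^2-Y_i'^2)\Big|^{1/2}.
\]
Taking expectations and inserting random signs, we get
\begin{equation}\label{symm}
\E\sup_{u\in U}|Yu|_2\le\|Y_1\|_2\,a+2\E\sup_{u\in U}\Big|\sum_i\eps_iu_i^2Y_i^2\Big|^{1/2}.
\end{equation}
Fix $X$ and put $Z=\E_\eps\sup_{u\in U}|\sum_i\eps_iu_iX_i|$. Then $|u_iX_i|\le c_i:=\min\{b|X_i|,Z\}$ for $u\in U$. The function $\varphi_i(x)=x^2|X_i|^{-r}$ maps $u_iX_i$ to $u_i^2Y_i^2$, and its Lipschitz constant on $[-c_i,c_i]$ is $2c_i|X_i|^{-r}\le2b^rZ^{1-r}$. By \cite[Theorem 4.12]{LT}, applying $\lambda$-Lipschitz functions that vanish at $0$ to the coordinates multiplies $\E\sup_v|\sum_i\eps_iv_i|$ by at most $2\lambda$. Therefore
\[
\E_\eps\sup_{u\in U}\Big|\sum_i\eps_iu_i^2Y_i^2\Big|\le4b^rZ^{2-r}.
\]
By Jensen's inequality the last term of \eqref{symm} is at most $4b^{r/2}(\E Z)^{1-r/2}$, and $\E Z=\E\sup_{u\in U}|X_u|$.
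\end{proof}

\begin{proof}[Proof of Theorem \ref{part}(a)]
We may assume that $|T|\ge2$, and by Lemma \ref{perm} we may replace $d_\pi$ by $d_Y$. Write $W=W_r(T)$ and $\Delta_Y=\Delta_{d_Y}$. Theorem \ref{bog} gives
\begin{equation}\label{diam}
\E\Delta_Y(T)\le\E\g_2(T,d_Y)\le L(r)W.
\end{equation}
We have $\|g_iY_i\|_q\le L(r)\|X_i\|_q$ for all $q\ge1$. Expanding the $p$-th power, we obtain for even integers $p$
\begin{equation}\label{mom}
\sqrt p\,\big\||Yu|_2\big\|_p\le L\Big\|\sum_iu_iY_ig_i\Big\|_p\le L(r)\|X_u\|_p.
\end{equation}

\emph{The case $r\ge1$.} Take $(\B_k)$ from Theorem \ref{tal} and put
\[
\delta_k(t)=\sup_{u,v\in B_k(t)}\|X_u-X_v\|_{2^k},\qquad V=\sup_{t}\sum_{k\ge0}\delta_k(t)\le L(r)W.
\]
Choose a point in every cell and let $\tau_k(t)$ be the point chosen in $B_k(t)$. As $V<\infty$, we have $\tau_k(t)=t$ for large $k$. With the convention $0/0=0$, let
\[
\Lambda=\sup_{k\ge1}\ \sup_{t\in T}\frac{2^{k/2}d_Y(\tau_{k+1}(t),\tau_k(t))}{\delta_k(t)}.
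\]
On level $k$ there are at most $N_{k+1}=4^{2^k}$ different ratios, and by \eqref{mom} each has $L^{2^k}$ norm at most $L(r)$. So $\P(\Lambda>L(r)u)\le\sum_{k\ge1}(4/u)^{2^k}\le32u^{-2}$ for $u\ge8$, and $\E\Lambda\le L(r)$. For $k\ge1$ the triangle inequality gives
\[
2^{k/2}d_Y(t,\tau_k(t))\le\Lambda b_k(t),\qquad b_k(t):=\sum_{l\ge k}2^{(k-l)/2}\delta_l(t).
\]
Note that $b_k(t)\le V$ and $\sum_kb_k(t)\le4V$.

We now make $b_k$ almost constant on cells, by a device used for instance in \cite{VH}. Let $\A_0=\A_1=\{T\}$. For $k\ge1$, put two points in the same cell of $\A_{k+1}$ if they lie in the same cell of $\B_k$ and if, for each $1\le j\le k$, their values of $b_j$ fall in the same one of $2^j$ equal subintervals of $[0,V]$. This sequence is admissible, because $N_k2^{k(k+1)/2}\le N_{k+1}$. Moreover,
\[
2^{k/2}\Delta_Y(A_{k+1}(t))\le2\Lambda\big(b_k(t)+2^{-k}V\big).
\]
Hence $\Pi_2(\A,d_Y)\le3\Delta_Y(T)+15\Lambda V$, and we conclude by \eqref{diam}.

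\emph{The case $r<1$.} The r.v.s $|X_i|^r$ are exponential and $|X_i|^r\le1+|X_i|$, so \eqref{shift} gives $W_1(T)\le L(r)W$. Let $(\B_k)$ be the partitions from Theorem \ref{tal} for the exponent $1$. For this exponent and even $p$, the $L^p$ norm of the process at $u$ is at least $\max\{\sqrt p\,|u|_2,\,p|u|_\infty\}/L$, by \eqref{mom} and Jensen's inequality. Thus, for $k\ge1$, every $u\in U_k:=\bigcup_{B\in\B_k}(B-B)$ satisfies
\[
|u|_2\le L(r)2^{-k/2}W,\qquad|u|_\infty\le L(r)2^{-k}W.
\]
Since $\E\sup_{u\in U_k}|X_u|\le2W$, Lemma \ref{radius} yields
\[
2^{k/2}\,\E\max_{B\in\B_k}\Delta_Y(B)\le L(r)2^{k(1-r)/2}W.
\]
Let $\A_k=\B_k$ while $N_k<|T|$, and let $\A_k$ consist of singletons afterwards. It remains to sum the last bound over $k\ge1$ with $2^k\le\log_2N$, and to use \eqref{diam} for $k=0$.
\end{proof}

\subsection{Counter-example for $r<1$}
We now prove Theorem \ref{part}(b). The example is a union of many orthogonal cubes. A partition that does not know where the largest weight is cannot resolve that coordinate early enough.

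Let $k\ge1$ and $m=2^{k+1}$ be such that $p:=m^r\ge2$. Put $J=\lceil e^p\rceil$ and $n=mJ$, and split $\{1,\dots,n\}$ into blocks $I_1,\dots,I_J$ of size $m$. Let $Q_j$ be the set of vectors with coordinates $\pm1$ on $I_j$ and $0$ elsewhere, and let $T=\bigcup_jQ_j$. Then $|T|=J2^m\le e^{2m}$.

For $r<1$ and $p\ge2$ we have $\|X_u\|_p\le L(r)(\sqrt p\,|u|_2+p^{1/r}|u|_\infty)$, see \cite{HMO} and \cite[Corollary 1.2]{BOG}. Together with symmetrization, this gives
\[
W_r(T)=\E\max_{j\le J}\sum_{i\in I_j}|X_i|\le J^{1/p}\Big(m\E|X_1|+2\Big\|\sum_{i\le m}X_i\Big\|_p\Big)\le L(r)m.
\]

Let $\A$ be admissible. Since $|\A_k|\le2^{m/2}$, for each $j$ some cell of $\A_k$ contains at least $2^{m/2}$ points of $Q_j$. At least $m/2$ coordinates from $I_j$ are non-constant on these points. Let $H$ be the set of those $i$ for which some cell of $\A_k$ contains points $t,u$ with $|t_i-u_i|=2$. We have shown that $|H|\ge n/2$, so $\pi(1)\in H$ with probability at least $1/2$. In that case some cell of $\A_k$ has $d_\pi$-diameter at least $2(\log n)^{1/s}\ge2m^{1-r/2}$. Consequently,
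\[
\E\,\Pi_2(\A,d_\pi)\ge2^{k/2}m^{1-r/2}\ge\frac1{L(r)}m^{(1-r)/2}W_r(T).
\]
Given $N$, take the largest $m$ as above with $e^{2m}\le N$; then $m\ge\frac14\log N$. If there is no such $m$, then $N\le L(r)$, and by Theorem \ref{bog} any two-point set will do. \qed

\section{Two-sided bound using non-random nets}
With nets the obstruction above disappears. The following is the main result of the note.

\begin{thm}\label{main}
Let $0<r<2$ and let $T\subset\R^n$ be finite and non-empty, $n\ge2$. Let $\pi$ be a uniform random permutation and $Y$ the Weibull weights. Then
\[
W_r(T)\sim_r\inf_{\T}\E\,\Gamma_2(\T,d_\pi)\sim_r\inf_{\T}\E\,\Gamma_2(\T,d_Y),
\]
where the infima run over non-random sequences of nets of $T$.
\end{thm}

The core of the argument uses no Euclidean structure. Let $\N=\{1,2,\dots\}$, and let $\zeta=(\zeta_1,\dots,\zeta_n)$ have independent coordinates with $\P(\zeta_i=j)=2^{-j}$ for $j\in\N$.

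\begin{defi}
Let $D\ge1$. A function $h\colon\N^n\to[0,\infty)$ is \emph{$D$-regular} if it is non-decreasing and $h(2x)\le Dh(x)$ for all $x$. A family $(\rho_x)_{x\in\N^n}$ of distances on a set $T$ is \emph{$D$-regular} if $x\mapsto\rho_x(t,u)$ is $D$-regular for all $t,u\in T$.
\end{defi}

\begin{thm}\label{general}
Let $(\rho_x)$ be a $D$-regular family of distances on an arbitrary finite non-empty set $T$, and let $\alpha>0$. There is a non-random sequence of nets $\T$ such that
\[
\E\,\Gamma_\alpha(\T,\rho_\zeta)\le L(D,\alpha)\,\E\g_\alpha(T,\rho_\zeta).
\]
\end{thm}

Besides weighted norms, this covers, for example, the shortest path distance in a finite connected graph with independent edge lengths $\zeta_e$.

The proof has three steps. First we couple two versions $\xi\le\eta$ of the weights so that $\xi$ carries very little information about $\eta$. Then we use the coupling to shrink non-random nets, which proves Theorem \ref{general}. Finally we return to conditionally Gaussian processes. In the last subsection we show that the moment condition used there is necessary.

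\subsection{A hypercontractive coupling}
Let $\zeta'$ be an independent copy of $\zeta$. For an integer $m\ge3$, to be chosen later, put
\[
M=2^m,\qquad\theta=2^{6-M},\qquad\eta=M\zeta',\qquad\xi=\zeta\wedge\eta.
\]
The first lemma says that passing between $\xi$, $\zeta$ and $\eta$ costs only a power of $M$. Its proof uses the squaring trick familiar from the theory of thresholds \cite{BT}.

\begin{lem}\label{regular}
If $h$ is $D$-regular, then $\E h(\zeta)<\infty$ and
\[
\E h(\eta)\le D^m\E h(\zeta),\qquad\E h(\zeta)\le D\,\E h(\xi),\qquad\|h(\xi)\|_2\le L(D)\E h(\zeta).
\]
\end{lem}
\begin{proof}
Integrability follows from $h(x)\le D|x|_\infty^{\log_2D}h(1,\dots,1)$, and the first inequality follows from $h(Mx)\le D^mh(x)$. For integers $j\ge0$,
\[
\P\big(2(\zeta_i\wedge\zeta_i')>j\big)=4^{-\lfloor j/2\rfloor}\ge2^{-j}=\P(\zeta_i>j).
\]
Hence $Dh(\zeta\wedge\zeta')$ stochastically dominates $h(\zeta)$. As $\zeta\wedge\zeta'\le\xi$, we get the second inequality. We also get
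\[
\P(h(\zeta)>Du)\le\P(h(\zeta\wedge\zeta')>u)\le\P(h(\zeta)>u)^2.
\]
Therefore $\P(h(\zeta)>2D^j\E h(\zeta))\le2^{-2^j}$ for $j\ge0$, and $\|h(\zeta)\|_2\le L(D)\E h(\zeta)$. The third inequality follows since $\xi\le\zeta$.
\end{proof}

The second lemma says that the dependence between $\xi$ and $\eta$ is exponentially small in $M$.

\begin{lem}\label{hyper}
For every $f\colon\N^n\to[0,1]$,
\[
\E\big(\E[f(\eta)\mid\xi]\big)^2\le\big(\E f(\eta)\big)^{2-\theta}.
\]
\end{lem}
\begin{proof}
Let $q=2/\theta=2^{M-5}$. We first show that for bounded $\varphi$
\begin{equation}\label{hc}
\big\|\E[\varphi(\xi)\mid\eta]\big\|_q\le\|\varphi(\xi)\|_2.
\end{equation}
Consider one coordinate. Put $p(j)=\P(\xi=j)$ and $p_z(j)=\P(\zeta\wedge z=j)$ for $z\in M\N$, so that $p_z$ is the law of $\xi$ given $\eta=z$. For $j<M$ we have $p_z(j)=p(j)$. For $j\ge M$,
\[
p_z(j)\le2^{1-j},\qquad p(j)\ge\P(\zeta=j)\P(\zeta'\ge j/M)\ge2^{-j-j/M}.
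\]
Thus
\[
\sum_j\frac{(p_z(j)-p(j))^2}{p(j)}=\sum_j\frac{p_z(j)^2}{p(j)}-1\le\sum_{j\ge M}2^{2-j+j/M}\le2^{5-M}=\frac1q.
\]
Let $a$ and $\sigma^2$ be the mean and the variance of $\varphi(\xi)$. By the Cauchy--Schwarz inequality, the centered r.v.\ $Z=\E[\varphi(\xi)\mid\eta]-a$ satisfies $|Z|\le\sigma/\sqrt q$. Convexity and Bonami's inequality $\|a+b\eps_1\|_q^2\le a^2+(q-1)b^2$ (see \cite{BON}) give
\[
\|a+Z\|_q\le\|a+\eps_1\sigma/\sqrt q\|_q\le(a^2+\sigma^2)^{1/2}.
\]
This is \eqref{hc} for one coordinate. The pairs $(\xi_i,\eta_i)$ are independent and $q\ge2$, so the general case follows by the usual induction. Indeed, if the conditional expectation operators $P_1,P_2$ of two groups of coordinates satisfy \eqref{hc}, then by Minkowski's inequality
\[
\|P_1P_2\varphi\|_q\le\big\|\|P_2\varphi\|_{L^2(\xi_1)}\big\|_{L^q(\eta_2)}\le\big\|\|P_2\varphi\|_{L^q(\eta_2)}\big\|_{L^2(\xi_1)}\le\|\varphi\|_2,
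\]
where the indices refer to the groups.

Now take $\varphi(\xi)=\E[f(\eta)\mid\xi]$. By H\"older's inequality, \eqref{hc} and $0\le f\le1$,
\[
\|\varphi(\xi)\|_2^2=\E\big(f(\eta)\E[\varphi(\xi)\mid\eta]\big)\le(\E f(\eta))^{1-1/q}\|\varphi(\xi)\|_2.\qedhere
\]
\end{proof}

\subsection{Compression of nets}
Suppose that a small net is selected from a fixed reservoir $S$, with full knowledge of the larger weights $\eta$. The next lemma shows that a non-random set of polynomially larger size does as well for the smaller weights $\xi$. The size of the reservoir enters only through $|S|^\theta$.

\begin{lem}\label{compress}
Let $(\rho_x)$ be as in Theorem \ref{general}, let $N\ge4$ be an integer and let $S\subset T$ satisfy $|S|^\theta\le N$. For each $z\in\N^n$ let $S(z)\subset S$ be such that $1\le|S(z)|\le N$. Then there is a non-random set $S'\subset S$ with $1\le|S'|\le N^8$ such that, with probability at least $1-2/N$,
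\begin{equation}\label{good}
\rho_\xi(t,S')\le6\,\E\big[\rho_\eta(t,S(\eta))\mid\xi\big]\qquad\text{for all }t\in T.
\end{equation}
\end{lem}
\begin{proof}
Define measures on $S$ by $\nu(u)=\P(u\in S(\eta))$ and $\nu_\xi(u)=\P(u\in S(\eta)\mid\xi)$, and discard the points with $\nu(u)=0$. We have $1\le\nu(S)\le N$. Let
\[
\chi(\xi)=\sum_{u\in S}\frac{\nu_\xi(u)^2}{\nu(u)}.
\]
By Lemma \ref{hyper} and H\"older's inequality,
\[
\E\chi(\xi)\le\sum_{u\in S}\nu(u)^{1-\theta}\le|S|^\theta\nu(S)^{1-\theta}\le N^2.
\]
So $\chi(\xi)\le N^3$ with probability at least $1-1/N$. Fix such a value of $\xi$, and put
\[
e(t)=\E[\rho_\eta(t,S(\eta))\mid\xi],\qquad B_t=\{u\in S:\rho_\xi(t,u)\le2e(t)\}.
\]
Since $\rho_\xi\le\rho_\eta$, Markov's inequality shows that $S(\eta)$ meets $B_t$ with conditional probability at least $1/2$. Hence, by the Cauchy--Schwarz inequality,
\[
\tfrac14\le\nu_\xi(B_t)^2\le\chi(\xi)\nu(B_t).
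\]
The probability measure $\mu=\nu/\nu(S)$, which does not depend on $\xi$, therefore satisfies $\mu(B_t)\ge1/(4N^4)$ for every $t\in T$.

Go through the points $t\in T$ in order of increasing $e(t)$, and select $B_t$ if it is disjoint from all the sets selected before. At most $4N^4$ sets are selected, and every $B_t$ meets a selected $B_{t'}$ with $e(t')\le e(t)$. If $S'$ meets all the selected sets, then
\[
\rho_\xi(t,S')\le2e(t)+4e(t')\le6e(t)\qquad\text{for all }t\in T.
\]
Let $S'$ consist of $N^8$ independent samples from $\mu$, drawn independently of $\xi$. It misses some selected set with probability at most $4N^4\exp(-N^4/4)\le1/N$. Thus \eqref{good} fails with probability at most $2/N$ with respect to the pair $(\xi,S')$. By Fubini's theorem, some realization of $S'$ has the required property.
\end{proof}

We now apply the lemma to the best non-random nets, using the net on level $k+M-6$ as the reservoir for level $k$. The gain is exponential in $M$, while the cost given by Lemma \ref{regular} is polynomial.

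\begin{proof}[Proof of Theorem \ref{general}]
For any sequence of nets $\T$, the functions $\Gamma_\alpha(\T,\rho_x)$, $\g_\alpha(T,\rho_x)$ and $\Delta(x):=\Delta_{\rho_x}(T)$ of the variable $x$ are $D$-regular. There are finitely many sequences of nets, so we may choose $\T=(T_k)$ that minimizes $\E\Gamma_\alpha(\T,\rho_\zeta)$. Put
\[
G=\E\,\Gamma_\alpha(\T,\rho_\zeta)<\infty,\qquad Q=\E\g_\alpha(T,\rho_\zeta),\qquad\ell=M-6.
\]
Note that $\E\Delta(\zeta)\le Q$ and $\theta=2^{-\ell}$.

For $z\in\N^n$ let $\A^z$ be an admissible sequence that attains $\g_\alpha(T,\rho_z)$. For $k\ge1$ and each cell of $\A^z_k$, pick a point of $T_{k+\ell}$ that is $\rho_z$-closest to this cell. Let $S_k(z)$ be the set of the points picked. Then $|S_k(z)|\le N_k$ and
\[
\rho_z(t,S_k(z))\le\Delta_{\rho_z}(A^z_k(t))+\rho_z(t,T_{k+\ell}).
\]
Hence, for every $t\in T$,
\begin{equation}\label{H}
\sum_{k\ge1}2^{k/\alpha}\rho_z(t,S_k(z))\le H(z):=\g_\alpha(T,\rho_z)+2^{-\ell/\alpha}\Gamma_\alpha(\T,\rho_z).
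\end{equation}

As $|T_{k+\ell}|^\theta\le N_k$, we may use Lemma \ref{compress} with $S=T_{k+\ell}$, $S(z)=S_k(z)$ and $N=N_k$. We obtain a set $S_k'$ with $|S_k'|\le N_k^8=N_{k+3}$, for which \eqref{good} holds outside an event $\Omega_k$ of probability at most $2/N_k$. Define a new sequence of nets $\T'$ as follows: $T_0',\dots,T_3'$ are singletons and $T'_{k+3}=S_k'$ for $k\ge1$. (As always, we replace $T_k'$ by $T$ once $N_k\ge|T|$.) On $\Omega_k$ we bound $\rho_\xi(t,S_k')$ by $\Delta(\xi)$. Then \eqref{good} and \eqref{H} give
\[
\Gamma_\alpha(\T',\rho_\xi)\le2^{3/\alpha}\Delta(\xi)\Big(4+\sum_{k\ge1}2^{k/\alpha}\1_{\Omega_k}\Big)+6\cdot2^{3/\alpha}\,\E[H(\eta)\mid\xi].
\]
By Lemma \ref{regular} and the Cauchy--Schwarz inequality,
\[
\E\Delta(\xi)\1_{\Omega_k}\le L(D)N_k^{-1/2}Q,\qquad\E H(\eta)\le D^m(Q+2^{-\ell/\alpha}G).
\]
The minimality of $\T$ and Lemma \ref{regular} now yield
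\begin{align*}
G&\le\E\,\Gamma_\alpha(\T',\rho_\zeta)\le D\,\E\,\Gamma_\alpha(\T',\rho_\xi)\\
&\le L(D,\alpha)Q+6\cdot2^{3/\alpha}D^{m+1}\big(Q+2^{-(2^m-6)/\alpha}G\big).
\end{align*}
Choose $m=m(D,\alpha)$ so large that the coefficient of $G$ on the right is at most $1/2$. Then $G\le L(D,\alpha)Q$.
\end{proof}

\subsection{Conditionally Gaussian processes}
Theorem \ref{general} applies to any independent multipliers with doubling moments. The same condition appears in the comparison of weak and strong moments by Lata{\l}a and Strzelecka \cite{LS}.

\begin{thm}\label{mix}
Let $Y_1,\dots,Y_n$ be independent non-negative r.v.s such that
\begin{equation}\label{doubling}
\|Y_i\|_{2p}\le\kappa\|Y_i\|_p<\infty\qquad\text{for all }p\ge1\text{ and all }i,
\end{equation}
where $\kappa\ge1$. Then for every finite non-empty $T\subset\R^n$,
\[
\frac1L\E\sup_{t\in T}\sum_it_iY_ig_i\le\inf_{\T}\E\,\Gamma_2(\T,d_Y)\le L(\kappa)\,\E\sup_{t\in T}\sum_it_iY_ig_i.
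\]
\end{thm}
\begin{proof}
The first inequality is Theorem \ref{gauss}, applied conditionally on $Y$. For the second, put $\psi_i(j)=\|Y_i\|_j$ and $\psi(x)=(\psi_i(x_i))_{i\le n}$. By \eqref{doubling}, the family $\rho_x=d_{\psi(x)}$ is $\kappa$-regular. We claim that $Y$ and $\zeta$ can be coupled so that
\begin{equation}\label{couple}
Y\le2\psi(\zeta)\le L(\kappa)(Y+\E Y).
\end{equation}
It is enough to do this for one coordinate, so we drop the index $i$. Write $Y=y(U)$, where $U$ is uniform on $(0,1)$ and $y$ is non-increasing. Let $\zeta=j$ when $2^{-j}\le U<2^{1-j}$. In that case $\psi(j)^j=\int_0^1y^j\ge2^{-j}Y^j$, which gives the first half of \eqref{couple}.

Let $b=\lceil2+2\log_2\kappa\rceil$. For $p\in\N$, the Paley--Zygmund inequality applied to $Y^p$ gives
\[
\P(Y\ge\psi(p)/2)\ge\tfrac14\kappa^{-2p}\ge2^{-bp}.
\]
So $Y\ge\psi(p)/2$ whenever $U<2^{-bp}$, that is, whenever $\zeta>bp$. If $\zeta>b$, choose $p\in\N$ with $bp<\zeta\le2bp$. Then $\psi(\zeta)\le L(\kappa)\psi(p)\le L(\kappa)Y$. If $\zeta\le b$, then $\psi(\zeta)\le L(\kappa)\psi(1)=L(\kappa)\E Y$. This proves \eqref{couple}.

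Take $\T$ from Theorem \ref{general} with $\alpha=2$, and let $\Phi(y)=\E\sup_{t\in T}\sum_it_iy_ig_i$. Using \eqref{couple}, Theorem \ref{gauss} and \eqref{shift}, we obtain
\begin{align*}
\E\,\Gamma_2(\T,d_Y)&\le2\E\,\Gamma_2(\T,\rho_\zeta)\le L(\kappa)\E\g_2(T,\rho_\zeta)\\
&\le L(\kappa)\E\Phi(\psi(\zeta))\le L(\kappa)\E\Phi(Y).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The Weibull weights satisfy \eqref{doubling} with $\kappa=L(r)$. We have
\begin{align*}
W_r(T)&\le L(r)\inf_{\T}\E\,\Gamma_2(\T,d_\pi)&&\text{by Theorems \ref{bog} and \ref{gauss},}\\
&\le L(r)\inf_{\T}\E\,\Gamma_2(\T,d_Y)&&\text{by Lemma \ref{perm},}\\
&\le L(r)W_r(T)&&\text{by Theorems \ref{mix} and \ref{bog}.}\qedhere
\end{align*}
\end{proof}

\subsection{Necessity of the moment condition}
For i.i.d.\ multipliers, condition \eqref{doubling} cannot be weakened.

\begin{thm}\label{nec}
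Let $(Y_i)_{i\ge1}$ be i.i.d.\ and non-negative, with $0<\E Y_1<\infty$. Suppose that for some $K$ and every $n\ge2$, the standard basis $T=\{e_1,\dots,e_n\}$ of $\R^n$ has a sequence of nets with
\[
\E\,\Gamma_2(\T,d_Y)\le K\,\E\max_{i\le n}Y_ig_i.
\]
Then \eqref{doubling} holds with $\kappa=L(K)$.
\end{thm}
\begin{proof}
Let $a(n)=\E\max_{i\le n}Y_i$ and $a(0)=0$. This function is non-decreasing and subadditive, so $a(j)\le(1+j/l)a(l)$ for all $j\ge0$ and $l\ge1$.

Let $n\ge8$ and let $k$ be the largest integer with $N_k\le n/2$. At least $n/2$ of the points $e_i$ lie outside $T_k$, and for them $d_Y(e_i,T_k)\ge Y_i$. Hence
\[
\E\,\Gamma_2(\T,d_Y)\ge2^{k/2}a(\lceil n/2\rceil)\ge\frac1L\sqrt{\log n}\,a(n).
\]
For $\delta\in(0,1)$ put $I=\{i\le n:g_i>\sqrt{2\delta\log n}\}$ and $l=\lceil n^{1-\delta}\rceil$. The r.v.\ $|I|$ is binomial with mean at most $l$, so its $L^2$ norm is at most $2l$. By the Cauchy--Schwarz inequality,
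\begin{align*}
\E\max_{i\le n}Y_ig_i&\le\sqrt{2\delta\log n}\,a(n)+\E\Big[a(|I|)\max_{i\le n}|g_i|\Big]\\
&\le\sqrt{2\delta\log n}\,a(n)+L\sqrt{\log n}\,a(l).
\end{align*}
For sufficiently small $\delta=\delta(K)$, these estimates give $a(n)\le L(K)a(\lceil n^{1-\delta}\rceil)$. For $n<8$ this inequality is trivial.

Put $\phi(p)=a(\lceil2^p\rceil)$ for $p\ge0$. By subadditivity, $\phi(p)\le L(K)\phi((1-\delta)p)$. Iterating, we get $\phi(2p)\le C\phi(p)$ with $C=L(K)$. Since $\P(\max_{i\le n}Y_i>2a(n))\le1/2$, we have $\P(Y_1>2a(n))\le1/n$. Therefore
\[
\P\big(Y_1>2C^j\phi(p)\big)\le\P\big(Y_1>2\phi(2^jp)\big)\le2^{-2^jp}\qquad\text{for }j\ge0.
\]
For $p\ge1$ it follows that
\[
\E Y_1^{2p}\le(2\phi(p))^{2p}\Big(1+\sum_{j\ge0}\big(C^{2j+2}2^{-2^j}\big)^p\Big)\le\big(L(K)\phi(p)\big)^{2p}.
\]
In particular all moments are finite. Finally, $\phi(p)\le\lceil2^p\rceil^{1/p}\|Y_1\|_p\le4\|Y_1\|_p$.
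\end{proof}

\section{Corollaries}
In this section $0<r<2$ and $Y$ again denotes the Weibull weights. The non-random nets are almost optimal not only on average, but also for most individual distances.

\begin{cor}
Every finite non-empty $T\subset\R^n$ has a sequence of nets $\T$ such that for all $\delta\in(0,1)$,
\[
\P\Big(\Gamma_2(\T,d_Y)\le L(r)\delta^{-1-1/s}\g_2(T,d_Y)\Big)\ge1-\delta.
\]
\end{cor}
\begin{proof}
Let $h=\g_2(T,d_Y)$ and let $a$ be a median of $h$. If $Y'$ is an independent copy of $Y$, then $2^{1/s}(Y\wedge Y')$ has the law of $Y$. As in Lemma \ref{regular}, we get $\P(h>2^{1/s}u)\le\P(h>u)^2$, and the same holds for the events with non-strict inequalities. Thus, for $j\ge0$,
\[
\P(h>2^{j/s}a)\le2^{-2^j},\qquad\P(h\ge2^{-j/s}a)\ge2^{-2^{-j}}\ge1-2^{-j}.
\]
The first bound gives $\E h\le L(r)a$. The second then shows that $\E h\le L(r)\delta^{-1/s}h$ with probability at least $1-\delta/2$. By Theorems \ref{main} and \ref{bog} there is $\T$ with $\E\Gamma_2(\T,d_Y)\le L(r)\E h$, and Markov's inequality completes the proof.
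\end{proof}

As the constants do not depend on $n$, we can pass to infinite dimensions. For $T\subset\ell^2$, let $W_r(T)$ be the supremum of $W_r$ over the finite subsets of $T$. Now $Y$ is an infinite sequence, $d_Y$ may take the value $\infty$, and $B_Y(t,u)$ denotes the closed $d_Y$-ball in $T$ with center $t$ and radius $u$.

\begin{cor}
Let $T\subset\ell^2$ be compact and non-empty, with $W_r(T)<\infty$. There are a non-random probability measure $\mu$ on $T$ and a r.v.\ $R$ with $\E R\le L(r)W_r(T)$ such that, almost surely,
\[
\sup_{t\in T}\int_0^\infty\sqrt{\log\frac1{\mu(B_Y(t,u))}}\,du\le R.
\]
In particular, $\mu$ is a majorizing measure for $d_Y$ for almost every $Y$.
\end{cor}
\begin{proof}
Let $F_2\subset F_3\subset\dots$ be finite non-empty sets whose union is dense in $T$. Let $d^n_Y$ be the distance $d_Y$ computed from the first $n$ coordinates. Coordinate projections do not increase $W_r$. Theorem \ref{main}, applied to the projection of $F_n$ on $\R^n$, therefore gives sets $T^n_k\subset F_n$ with $1\le|T_k^n|\le N_k$ and
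\[
\E\max_{t\in F_n}\sum_{k\ge0}2^{k/2}d_Y^n(t,T_k^n)\le L(r)W_r(T).
\]
List $T_k^n$ as an $N_k$-tuple, with repetitions if necessary. Along a subsequence of $n$, these tuples converge in $T$ for every $k$. The limits form a sequence of nets $\T=(T_k)$. By Fatou's lemma, for each $l\ge2$,
\[
\E\max_{t\in F_l}\sum_{k\le l}2^{k/2}d_Y^l(t,T_k)\le L(r)W_r(T).
\]
The sums above are continuous in $t$ and increase with $l$, so the maxima increase to $\Gamma:=\Gamma_2(\T,d_Y)$. Hence $\E\Gamma\le L(r)W_r(T)$.

Let $\mu=\sum_{k\ge0}2^{-k-1}\mu_k$, where $\mu_k$ is uniform on $T_k$. Suppose that $\Gamma<\infty$. If $k$ is the first index with $d_Y(t,T_k)\le u$, then $\log(1/\mu(B_Y(t,u)))\le2^{k+1}$. So the integrand is at most
\[
\sqrt2+\sum_{k\ge0}2^{(k+2)/2}\1_{\{u<d_Y(t,T_k)\}}.
\]
It vanishes for $u\ge2\Gamma$, because $\Delta_{d_Y}(T)\le2\Gamma$. We may therefore take $R=5\Gamma$.
\end{proof}

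Hu and Wang \cite{HW} proved that for $r<1$ one cannot in general find vectors $v^j$ with $T-T\subset\conv\{\pm v^j\}$ and $\|X_{v^j}\|_{\log(j+2)}\le L(r)W_r(T)$. A sharp convex hull bound does hold with non-random directions, provided that the lengths may depend on $Y$.

\begin{cor}
Let $T\subset\R^n$ be finite, $|T|\ge2$. There are non-random non-zero vectors $v^1,\dots,v^J\in T-T$ and a r.v.\ $R=R(Y)$ with $\E R\le L(r)W_r(T)$ such that
\[
T-T\subset R\,\conv\Big\{\pm\frac{v^j}{\sqrt{\log(j+1)}\,|Yv^j|_2}:\ j\le J\Big\}.
\]
Conversely, any inclusion of this form with $R=R(Y)\ge0$ implies $W_r(T)\le L(r)\E R$.
\end{cor}
\begin{proof}
By Theorem \ref{main}, take $\T$ with $\E\Gamma_2(\T,d_Y)\le L(r)W_r(T)$. List the non-zero elements of $T_1-T_0$, $T_2-T_1,\dots$ in order of first appearance. An element of $T_k-T_{k-1}$ gets an index $j\le N_{k+1}$, so $\sqrt{\log(j+1)}\le L2^{k/2}$. Let $\tau_k(t)$ be a $d_Y$-nearest point to $t$ in $T_k$. The point $\tau_0(t)$ does not depend on $t$, and
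\[
t-\tau_0(t)=\sum_{k\ge1}(\tau_k(t)-\tau_{k-1}(t)),\qquad\sum_{k\ge1}2^{k/2}d_Y(\tau_k(t),\tau_{k-1}(t))\le3\Gamma_2(\T,d_Y).
\]
This gives the inclusion with $R=L\Gamma_2(\T,d_Y)$.

For the converse, condition on $Y$. The r.v.s $Z_j=\sum_iv^j_iY_ig_i/|Yv^j|_2$ are standard Gaussian, so the union bound gives $\E\max_j|Z_j|/\sqrt{\log(j+1)}\le L$. Hence $\E\sup_{t\in T}\sum_it_iY_ig_i\le L\,\E R$, and it remains to use Theorem \ref{bog}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BOG} R. Bogucki, \emph{Suprema of canonical Weibull processes}, Statist. Probab. Lett. 107 (2015), 253--263; arXiv:1503.06252.
\bibitem{BT} B. Bollob\'as, A. Thomason, \emph{Threshold functions}, Combinatorica 7 (1987), 35--38.
\bibitem{BON} A. Bonami, \emph{\'Etude des coefficients de Fourier des fonctions de $L^p(G)$}, Ann. Inst. Fourier 20 (1970), 335--402.
\bibitem{FER} X. Fernique, \emph{R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes}, Lecture Notes in Math. 480, Springer, 1975, 1--96.
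\bibitem{VH} R. van Handel, \emph{Chaining, interpolation and convexity II: The contraction principle}, Ann. Probab. 46 (2018); arXiv:1610.05199.
\bibitem{HMO} P. Hitczenko, S. J. Montgomery-Smith, K. Oleszkiewicz, \emph{Moment inequalities for sums of certain independent symmetric random variables}, Studia Math. 123 (1997), 15--42.
\bibitem{HW} X. Hu, H. Wang, \emph{Failure of convex-hull bounds under log-convex tails}, arXiv:2607.00538.
\bibitem{HWW} X. Hu, H. Wang, X. Wu, \emph{Majorizing measures for canonical processes with log-concave tails}, arXiv:2609.13959.
\bibitem{L97} R. Lata{\l}a, \emph{Sudakov minoration principle and supremum of some processes}, Geom. Funct. Anal. 7 (1997), 936--953.
\bibitem{L23} R. Lata{\l}a, \emph{Bounding suprema of canonical processes via convex hull}, in: High Dimensional Probability IX, Birkh\"auser, 2023.
\bibitem{LS} R. Lata{\l}a, M. Strzelecka, \emph{Comparison of weak and strong moments for vectors with independent coordinates}, Mathematika 64 (2018), 211--229.
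\bibitem{LTK} R. Lata{\l}a, T. Tkocz, \emph{A note on suprema of canonical processes based on random variables with regular moments}, Electron. J. Probab. 20 (2015), no. 36.
\bibitem{LT} M. Ledoux, M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{LWZ} S. Lovett, K. Wu, J. Zhang, \emph{Decision list compression by mild random restrictions}, J. ACM 68 (2021); arXiv:1909.10658.
\bibitem{MP} M. B. Marcus, G. Pisier, \emph{Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes}, Acta Math. 152 (1984), 245--301.
\bibitem{MWZ} E. Martinian, G. W. Wornell, R. Zamir, \emph{Source coding with distortion side information}, IEEE Trans. Inform. Theory 54 (2008), 4638--4665.
\bibitem{T87} M. Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. 159 (1987), 99--149.
\bibitem{T94} M. Talagrand, \emph{The supremum of some canonical processes}, Amer. J. Math. 116 (1994), 283--325.
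\bibitem{TBOOK} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed., Springer, 2021.
\end{thebibliography}

\end{document}
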